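# How Much Imprecision Does a Learned Continuous-Time Markov Chain Need to Enclose Its Bayesian Predictions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krak, Erreygers and De Bock estimate a transition rate matrix by the posterior means of a set of Gamma priors of strength $s$, and propose to predict with the imprecise Markov chain that these means define. We determine how much $s$ must be increased before this chain encloses the posterior predictions of the original priors. For hitting probabilities, an increase of $1$ suffices at every sample size, and the sharp large-sample constant is $1/4$. For long-run averages on $k$ states, the sharp large-sample constant is $k-1$. For predictions at a fixed time, no constant suffices, even with two states. We also show that enclosing long-run averages uniformly in $k$ requires an estimator that may delete one observed transition per state.

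## 1 Introduction

The rates of a continuous-time Markov chain (CTMC) usually have to be learned from data. Krak, Erreygers and De Bock [1] learn them from a single path, using a set of Gamma priors with up to $s$ pseudo-counts per state. Their estimator $\mathcal Q_s$ is the set of posterior mean rate matrices, and they derive it as a limit of the Imprecise Dirichlet Model (IDM) [2]. They suggest using $\mathcal Q_s$ for robust prediction, as the parameter of an *imprecise* CTMC [3,4].

There are then two ways to predict a quantity $F(Q)$. Averaging $F$ over each posterior gives the predictions that the priors imply. Optimising over $\mathcal Q_s$ gives bounds that are easy to compute. The two agree for linear $F$, but predictions are rarely linear in the rates. For a path of duration $T$, the discrepancy is typically of order $1/T$. So is the width of $\mathcal Q_s$, and more data therefore does not ensure that the bounds contain the predictions.

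In this work, we determine how far the Bayesian justification of $\mathcal Q_s$ extends from rates to predictions, a question that [1] does not address. We study the *surcharge*: the least $c$ such that the bounds from $\mathcal Q_{s+c}$ enclose all posterior predictions of strength $s$. Our main results give its worst case.

| Inference | Long paths from a fixed chain | Arbitrary connected paths |
|---|---|---|
| Hitting probabilities, any number of states | $1/4$ | between $1/4$ and $1$ |
| Long-run averages, $k$ states | $k-1$ | $\infty$ |
| Fixed-time expectations, $k$ states | $\infty$ | $\infty$ |

The constant $1/4$ depends on the data being a single path, and comes from a sharp inequality for diagonally dominant matrices. All proofs are in the appendix.

To our knowledge, this surcharge has not been studied before. Work on imprecise hitting probabilities [5] and stationary distributions [6] takes the set of matrices as given, and applications insert the IDM's posterior means [7]. Taylor expansions of the kind we use are familiar for estimated Markov chains [8] and for the IDM [9]. The closest result is due to Enriquez and Sabot [10]. By integration by parts, they show that Kalikow's auxiliary walk [11] in a Dirichlet environment is within one count of the mean environment. Theorem 5(i) below adapts their argument, and we claim no novelty for that method. Their comparison removes counts, whereas $\mathcal Q_s$ can only add them.

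## 2 A Brief Refresher on the Imprecise Estimator

Let $\mathcal X$ have $k\ge2$ states, and fix $s\geq0$. For a path observed on $[0,T]$, let $n_{xy}$ count its jumps from $x$ to $y$, with $n_{xx}:=0$ and $n_x:=\sum_y n_{xy}$. Let $d_x>0$ be the time spent in $x$.

We assume throughout that the path is *connected*, meaning that the matrix $n$ is irreducible. Suppose that it is generated by an irreducible rate matrix $Q^\circ$ with stationary distribution $\pi^\circ$. By the ergodic theorem [12], almost surely,
$$
d_x/T\to\pi^\circ_x,\qquad n_{xy}/T\to\nu_{xy}:=\pi^\circ_xq^\circ_{xy}\quad(x\ne y). \tag{1}
$$
Such a path is therefore eventually connected.

A *weight matrix* is a non-negative matrix $w$ with zero diagonal. We write $Q[w]$ for the rate matrix with off-diagonal entries $w_{xy}/d_x$, and $C_r$ for the set of weight matrices with row sums at most $r$.

The priors of [1] are indexed by $\alpha\in C_s$. The posterior for $\alpha$ is the law of $Q[\gamma]$, where the $\gamma_{xy}$ are independent Gamma variables with shape $n_{xy}+\alpha_{xy}$ and rate one. As in [1], shape zero means a point mass at zero. We denote posterior expectation by $\mathbb E_\alpha$. The estimator is
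$$
\mathcal Q_s=\{Q[n+\alpha]:\alpha\in C_s\}.
$$

We consider three classes of inferences. Below, $\tau_A$ is the hitting time of $A$, $\pi(Q)$ is the stationary distribution of $Q$, and $f:\mathcal X\to\mathbb R$ is arbitrary.

- **(H)** *Hitting probabilities:* $F(Q)=P_Q(\tau_A<\tau_B\mid X_0=o)$, for disjoint non-empty sets $A,B$ and $o\notin A\cup B$.
- **(L)** *Long-run averages:* $F(Q)=\sum_x\pi_x(Q)f(x)$.
- **(F)** *Fixed-time expectations:* $F(Q)=[e^{Qt}f](o)$, for $t\geq 0$ and $o\in\mathcal X$.

Let $\mathcal Q$ be a compact convex set of rate matrices whose rows are specified separately. Its *bounds* for (H) and (L) are the infimum and supremum of $F$ over $\mathcal Q$. For $\mathcal Q_r$, allowing time- and history-dependent rates does not widen these bounds, because stationary policies are optimal in the corresponding finite decision problems [13].

For (F) such rates can widen the bounds, and we use the wider ones. The upper bound is $v_t(o)$, where $v$ is the unique solution of
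$$
\dot v_t(x)=\max_{Q\in\mathcal Q}[Qv_t](x),\qquad v_0=f. \tag{2}
$$
The lower bound uses the minimum instead. These bounds contain $[e^{Qt}f](o)$ for every $Q\in\mathcal Q$ [3,4].

## 3 The Cost of Enclosing the Posterior Predictions

**Definition 1 (Surcharge).** A set $\mathcal Q$ *encloses* a class of inferences if $\mathbb E_\alpha F$ lies between its bounds for every $F$ in that class and every $\alpha\in C_s$. The *surcharge* of the class is the infimum of all $c\ge0$ for which $\mathcal Q_{s+c}$ encloses it. We denote the three surcharges by $c_{\rm H}$, $c_{\rm L}$ and $c_{\rm F}$.

### 3.1 Hitting Probabilities

A hitting probability can depend non-linearly on nearly every row of $Q$. Nevertheless, its surcharge is bounded by an absolute constant.

**Theorem 2.**

(i) *For every path, $c_{\rm H}\le1$.*

(ii) *For a path generated by an irreducible $Q^\circ$, $c_{\rm H}$ converges almost surely as $T\to\infty$. The limit depends only on $Q^\circ$ and is at most $1/4$.*

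(iii) *For every $k\ge4$, there is a $Q^\circ$ for which this limit exceeds $1/4-4^{2-k}$.*

The improvement from $1$ to $1/4$ comes from *balance*: a path enters each state as often as it leaves it, up to one jump. Balanced weights also underlie the time reversal of Dirichlet environments [14], although we use them differently. For unbalanced counts, such as counts pooled from many short paths, the constant $1$ is optimal even in large samples (Remark 8).

### 3.2 Long-Run Averages

For an irreducible $Q$, let $\mu_{yx}$ be the mean time to reach $x$ from $y$. Define the weight matrix
$$
\epsilon_{xy}(Q):=\pi_x(Q)\,q_{xy}\,\mu_{yx}\qquad(x\neq y).
$$

**Theorem 3.** *For a path generated by an irreducible $Q^\circ$, almost surely,*
$$
\lim_{T\to\infty}c_{\rm L}=\max_{x\in\mathcal X}\sum_{y\ne x}\bigl(\epsilon_{yx}(Q^\circ)-\epsilon_{xy}(Q^\circ)\bigr).
$$
*The supremum of this limit over all irreducible $Q^\circ$ on $k$ states is $k-1$.*

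The worst case is approached by a chain that makes short excursions from one central state to each of the others. A reliable system with $k-1$ failure modes has this form.

### 3.3 Fixed-Time Expectations

These are the inferences whose efficient computation is pointed out in [1]. The set $\mathcal Q_s$ fails to enclose them on every path.

**Theorem 4.** *For every path,*
$$
c_{\rm F}\ \ge\ \max_{x\in\mathcal X}\frac{n_x/d_x}{\sum_y n_{xy}/d_y}\ \ge\ 1 .
$$
*If $\mathcal X=\{0,1\}$, the first inequality is an equality: $c_{\rm F}=\max\{d_0/d_1,\,d_1/d_0\}$.*

The lower bound is at least the ratio of the second smallest duration to the smallest. By (1), for every $k\ge2$, its large-sample limit can be made arbitrarily large by the choice of $Q^\circ$.

## 4 Estimators That May Delete Transitions

One could hope to avoid these lower bounds by also allowing negative pseudo-counts. For $r,\theta\ge0$, let
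$$
\mathcal Q_{r,\theta}:=\{Q[n+\alpha-\zeta]:\ \alpha\in C_r,\ \zeta\in C_\theta,\ n+\alpha-\zeta\ge0\}.
$$
This estimator may add $r$ transitions and delete $\theta$ transitions in each row. It has an exact threshold at $\theta=1$ for long-run averages, but it does not repair fixed-time expectations.

**Theorem 5.**

(i) *For every path and every $\alpha\in C_s$, the posterior mean $\mathbb E_\alpha\pi(Q)$ is the stationary distribution of an irreducible member of $\mathcal Q_{s,1}$.*

(ii) *Let $\theta<1$ and $m\in\mathbb N$, and suppose that $(m-1)r<m(k-1)(1-\theta)$. Then there is a path, with all non-zero counts equal to $m$, for which $\mathcal Q_{r,\theta}$ does not enclose* (L).

(iii) *For all $r$ and $\theta$, there is a two-state path for which $\mathcal Q_{r,\theta}$ does not enclose* (F).

With $m=1$, part (ii) shows that no number of added transitions compensates for $\theta<1$. In particular, $c_{\rm L}$ is unbounded over paths, for every $k$. Even with arbitrarily large counts, $\theta<1$ forces $r$ to grow linearly in $k$.

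## 5 Discussion

Whether an imprecise CTMC inherits the predictions of its priors depends on the inference. For hitting probabilities, one can use the estimator of [1] with $s+1$ in place of $s$. For long-run averages, the estimator should be allowed to delete one transition per state. For fixed-time expectations, no fixed budget of added and deleted transitions is enough.

Two questions remain open. We do not know whether $c_{\rm H}\le1/4$ holds at every sample size, and we have no upper bound on $c_{\rm F}$ for a given path with more than two states.

## A Proofs of Main Results

We use two standard identities for a Gamma variable $\gamma$ with shape $\sigma>0$ and rate one:
$$
\mathbb E[\gamma g(\gamma)]=\sigma\,\mathbb E[g(\gamma+\xi)], \tag{3}
$$
$$
\mathbb E[(\gamma-\sigma)g(\gamma)]=\mathbb E[\gamma g'(\gamma)]. \tag{4}
$$
In (3), $g\ge0$ and $\xi$ is an independent standard exponential variable. In (4), $g$ is continuously differentiable on $(0,\infty)$, with $g(z)$ and $zg'(z)$ bounded. In our applications, entries with shape zero contribute zero to both sides.

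An *M-matrix* is here an invertible matrix with non-positive off-diagonal entries and a non-negative inverse. Its principal submatrices are again M-matrices, and both it and its inverse have positive diagonals [15]. The following inequality is the source of the constant $1/4$. Its proof uses the classical elimination of a state by a Schur complement [16], applied in decreasing order of $h$.

**Lemma 6.** *Let $L$ be an M-matrix indexed by $V$, with non-negative row sums and non-negative column sums. Write $G:=L^{-1}$ and $\nu_{xy}:=-L_{xy}$ for $x\ne y$. If $Lh\ge0$ and $L^\top u\ge0$, then*
$$
N:=\sum_{x\ne y}\nu_{xy}G_{yx}\,u_x(h_x-h_y)\ \le\ \frac14\sum_xu_xh_x .
$$

*Proof.* Since $G\ge0$, both $h$ and $u$ are non-negative. We start with two estimates that hold at any $z\in V$.

Let $\rho_y:=G_{yz}/G_{zz}\geq 0$, and consider any $f$ with $Lf\ge0$. The vector $f-f_z\rho$ vanishes at $z$, and its image under $L$ is non-negative on $V':=V\setminus\{z\}$. The principal submatrix on $V'$ has a non-negative inverse, so $f\ge f_z\rho$. Taking $f=1$ and $f=h$ gives
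$$
\rho_y\le1,\qquad (h_z-h_y)_+\le(1-\rho_y)h_z .
$$
Furthermore, $(LG)_{zz}=1$ and $L_{zz}\ge\sum_{y\in V'}\nu_{zy}$ imply that $G_{zz}\sum_{y\in V'}\nu_{zy}(1-\rho_y)\le1$. As $\rho_y(1-\rho_y)\le1/4$, we obtain
$$
\sum_{y\in V'}\nu_{zy}G_{yz}(h_z-h_y)_+^2\le h_z^2\,G_{zz}\sum_{y\in V'}\nu_{zy}\rho_y(1-\rho_y)^2\le\frac{h_z^2}{4}. \tag{5}
$$
Because the column sums are non-negative, the same argument applies to $L^\top$ and $u$:
$$
\sum_{x\in V'}\nu_{xz}G_{zx}(u_z-u_x)_+^2\le\frac{u_z^2}{4}. \tag{6}
$$

We now use induction on $|V|$. If $|V|=1$, then $N=0$. Otherwise, choose $z$ to maximise $h$, and define
$$
L'_{xy}:=L_{xy}-\nu_{xz}\nu_{zy}/L_{zz}\qquad(x,y\in V').
$$
This Schur complement has non-positive off-diagonal entries, and its inverse is the restriction of $G$ to $V'$. For every vector $f$,
$$
(L'f|_{V'})_x=(Lf)_x+\nu_{xz}(Lf)_z/L_{zz},
$$
and similarly for the transpose. Applying this to $1$, $h$ and $u$ shows that $L'$, $h|_{V'}$ and $u|_{V'}$ satisfy the hypotheses. Let $N'$ be the corresponding sum.

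For $x,y\in V'$, including $x=y$, put $\kappa_{xy}:=\nu_{xz}\nu_{zy}G_{yx}/L_{zz}\ge0$. The identities $(GL)_{yz}=0$ and $(LG)_{zx}=0$ give
$$
\sum_{x\in V'}\kappa_{xy}=\nu_{zy}G_{yz},\qquad\sum_{y\in V'}\kappa_{xy}=\nu_{xz}G_{zx}. \tag{7}
$$
Using (7) to rewrite the terms of $N$ that involve $z$, we find
$$
\begin{aligned}
N-N'&=\sum_{x,y\in V'}\kappa_{xy}\bigl[u_x(h_x-h_z)+u_z(h_z-h_y)-u_x(h_x-h_y)\bigr]\\
&=\sum_{x,y\in V'}\kappa_{xy}(u_z-u_x)(h_z-h_y).
\end{aligned}
$$
By the choice of $z$, each product $(u_z-u_x)(h_z-h_y)$ is at most $(u_z-u_x)_+(h_z-h_y)_+$. The Cauchy–Schwarz inequality and (5)–(7) now give $N-N'\le u_zh_z/4$, which completes the induction. ∎

Next, fix $A$, $B$ and $o$, and let $V:=\mathcal X\setminus(A\cup B)$. For an irreducible weight matrix $w$, let $H(w)$ be the hitting probability under $Q[w]$. It depends only on the jump chain, so it does not depend on the durations and is unchanged by rescaling $w$. Fix $\beta\in B$, and let $J$ be the matrix with $J_{x\beta}=1$ for $x\in V$ and zeros elsewhere.

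Given an irreducible weight matrix $\nu$, define $L$ on $V\times V$ by $L_{xx}:=\sum_{y\in\mathcal X}\nu_{xy}$ and $L_{xy}:=-\nu_{xy}$ for $x\ne y$. This is an M-matrix, because the chain leaves $V$ almost surely. Extend $G:=L^{-1}$ by zero outside $V\times V$. Let $h_x$ be the probability under $\nu$ of hitting $A$ before $B$ from $x$, and let $u_x:=G_{ox}$. Finally, let $N$ be the sum over $V$ in Lemma 6, and put $D:=\sum_{x\in V}u_xh_x$.

**Lemma 7.** *If $n/T\to\nu$, then for every fixed $r\geq0$,*
$$
\begin{aligned}
\inf_{\alpha\in C_r}H(n+\alpha)&=H(n)-rD/T+o(1/T),\\
\inf_{\alpha\in C_s}\mathbb E_\alpha H(\gamma)&=H(n)-(sD+N)/T+o(1/T).
\end{aligned}
$$

*Proof.* The hitting probabilities solve $\sum_yw_{xy}(h_y-h_x)=0$ for $x\in V$. Near $\nu$, the function $H$ therefore agrees with a rational function without poles. It does not depend on the rows outside $V$. For $x\in V$, differentiating the system once and twice with respect to $w_{xy}$ gives, at $\nu$,
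$$
\partial_{xy}h_z=G_{zx}(h_y-h_x),\qquad \partial_{xy}^2H=2u_x(G_{yx}-G_{xx})(h_y-h_x).
$$
Hence, uniformly in $\alpha\in C_r$,
$$
H(n+\alpha)=H(n)+\frac1T\sum_{x\in V}u_x\sum_y\alpha_{xy}(h_y-h_x)+o(1/T).
$$
The double sum is at least $-rD$, with equality at $\alpha=rJ$. This proves the first expansion.

For the second, expand $H(\gamma/T)$ to second order around $(n+\alpha)/T$. Since $H$ is bounded everywhere and smooth near $\nu$, the remainder is at most a constant times the cubed distance between these two points, for all large $T$. The entries of $\gamma/T$ are independent, with variances $(n_{xy}+\alpha_{xy})/T^2$ and third absolute central moments $O(T^{-3/2})$. Thus, uniformly in $\alpha\in C_s$,
$$
\mathbb E_\alpha H(\gamma)=H(n+\alpha)+\frac1T\sum_{x\in V}u_x\sum_y\nu_{xy}(G_{yx}-G_{xx})(h_y-h_x)+o(1/T).
$$
The terms with $G_{xx}$ cancel because $\sum_y\nu_{xy}(h_y-h_x)=0$. The remaining terms sum to $-N$. The first expansion, with $r=s$, now gives the result. ∎

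*Proof of Theorem 2.* Exchanging $A$ and $B$ replaces $H$ by $1-H$, so it suffices to consider lower bounds.

(i) Fix $x\in V$ and all rows of $w$ except row $x$. For $y\ne x$, let $a_y$ and $b_y$ be the probabilities that the chain started in $y$ first meets $A\cup B\cup\{x\}$ in $A$ and in $B$, respectively. By the strong Markov property,
$$
H(w)=\lambda_0+\lambda_1R(w_{x\cdot}),\qquad R(z):=\frac{\sum_yz_ya_y}{\sum_yz_y(a_y+b_y)},
$$
where $\lambda_0$, $\lambda_1$, $a_y$ and $b_y$ are non-negative and do not depend on row $x$. The denominator is positive by irreducibility.

Now let row $x$ be random, with shapes $\sigma_y:=n_{xy}+\alpha_{xy}$, and put $S:=\sum_y\gamma_{xy}(a_y+b_y)$. By (3), Jensen's inequality and $a_y+b_y\le1$,
$$
\mathbb E\frac{\gamma_{xy}}{S}=\sigma_y\,\mathbb E\frac1{S+(a_y+b_y)\xi}\ge\frac{\sigma_y}{\mathbb ES+1}.
$$
Since $a_\beta=0$ and $b_\beta=1$, it follows that
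$$
\mathbb ER(\gamma_{x\cdot})\ge\frac{\sum_y\sigma_ya_y}{\mathbb ES+1}=R(\sigma+J_{x\cdot}).
$$
So, conditionally on the other rows, replacing the random row by $\sigma+J_{x\cdot}$ cannot increase the expectation of $H$. The rows are independent, and each replacement preserves irreducibility. Replacing them one at a time gives $\mathbb E_\alpha H(\gamma)\ge H(n+\alpha+J)$. As $\alpha+J\in C_{s+1}$, this proves (i).

(ii) Take $\nu$ from (1). If $h_o=0$, then $H(n)=0$ almost surely, because only transitions with positive rate are observed. The lower bound then holds for every $c\ge0$.

If $h_o>0$, then $D\ge G_{oo}h_o>0$. By Lemma 7, the lower bound from $\mathcal Q_{s+c}$ eventually holds if $c>N/D$, and eventually fails if $c<N/D$. There are finitely many triples $(A,B,o)$, and the sets $\mathcal Q_{s+c}$ increase with $c$. Therefore
$$
\lim_{T\to\infty}c_{\rm H}=\max\bigl(\{0\}\cup\{N/D:\ (A,B,o)\text{ with }h_o>0\}\bigr).
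$$

It remains to check the hypotheses of Lemma 6. The row sums of $L$ are $\sum_{y\notin V}\nu_{xy}\geq0$. Stationarity gives $\sum_y\nu_{xy}=\sum_y\nu_{yx}$, so the column sums are $\sum_{y\notin V}\nu_{yx}\ge0$. On $V$ we have $(Lh)_x=\sum_{y\in A}\nu_{xy}\ge0$ and $L^\top u=\mathbb I_o\ge0$, where $\mathbb I_o$ is the indicator of $o$. Hence $N/D\le1/4$.

(iii) Let $j:=k-2\geq2$ and $\mathcal X:=\{a,0,1,\dots,j\}$, with $A:=\{a\}$, $B:=\{j\}$ and $o:=0$. Put $v_i:=2^{-i}$ for $0\le i<j$ and $v_j:=0$. For $\eta>0$, let the only non-zero off-diagonal rates be
$$
q^\circ_{a0}=q^\circ_{0a}=\eta,\qquad q^\circ_{i,i+1}=q^\circ_{i+1,i}=\frac1{v_i-v_{i+1}}\quad(0\le i<j).
$$
The stationary distribution is uniform. Since $N/D$ is unchanged by rescaling $\nu$, we may compute with $\nu_{xy}=q^\circ_{xy}$.

The matrix $L$ is symmetric and $Lv=(1+\eta)\mathbb I_0$. Both $u$ and $h$ are therefore positive multiples of $v$ on $V$. Pairing the two directions of each edge gives
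$$
\frac ND=\frac{\sum_{i=0}^{j-2}G_{i,i+1}(v_i-v_{i+1})}{\sum_{i=0}^{j-1}v_i^2}.
$$
At $\eta=0$, direct multiplication shows that $L$ has the inverse $G_{xy}=\min\{v_x,v_y\}$. Thus, as $\eta\downarrow0$,
$$
\frac ND\to\frac{\sum_{i=1}^{j-1}4^{-i}}{\sum_{i=0}^{j-1}4^{-i}}=\frac{1/4-4^{-j}}{1-4^{-j}}>\frac14-4^{2-k}.
$$
Any sufficiently small $\eta>0$ proves (iii). ∎

**Remark 8.** Neither Lemma 7 nor the proof of (i) uses balance. To see that (i) is sharp without it, take $V=\{0,1\}$, $A=\{a\}$, $B=\{\beta\}$ and $o=0$. Let
$$
\nu_{0a}=\eta,\qquad\nu_{01}=\nu_{a0}=\nu_{\beta0}=1,\qquad\nu_{10}=M^2,\qquad\nu_{1\beta}=M.
$$
As $\eta\downarrow0$, we have $h_1/h_0\to M/(M+1)$ and $u_1/u_0\to1/(M^2+M)$, while $\nu_{01}G_{10}=\nu_{10}G_{01}\to M$. Hence $N/D\to(M^2+M-1)/((M+1)^2+1)$, which tends to $1$ as $M\to\infty$.

We turn to stationary distributions. The next lemma is the adaptation of [10] mentioned in the introduction.

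**Lemma 9.** *Fix $\alpha\in C_s$. Let $\bar\pi:=\mathbb E_\alpha\pi(Q)$ and $\bar\epsilon_{xy}:=\mathbb E_\alpha[\pi_x(Q)\epsilon_{xy}(Q)]/\bar\pi_x$. Then $\bar\epsilon\in C_1$, and $Q[n+\alpha-\bar\epsilon]$ is an irreducible rate matrix with stationary distribution $\bar\pi$.*

*Proof.* Dividing the mean holding time in $x$ by the mean length of a cycle from $x$ gives $\pi_x=(1+\sum_{y\neq x}q_{xy}\mu_{yx})^{-1}$. The times $\mu_{yx}$ do not depend on row $x$. Consequently,
$$
\sum_{y\ne x}\epsilon_{xy}=1-\pi_x,\qquad q_{xy}\frac{\partial\pi_x}{\partial q_{xy}}=-\pi_x\epsilon_{xy}. \tag{8}
$$
The first identity shows that $\bar\epsilon\in C_1$. The second, together with (4), gives
$$
\mathbb E_\alpha[\pi_x\gamma_{xy}]=\bar\pi_x(n_{xy}+\alpha_{xy}-\bar\epsilon_{xy}).
$$
So $n+\alpha-\bar\epsilon$ is non-negative and has the same support as $n+\alpha$. Taking expectations in the balance equations $\sum_y\pi_x\gamma_{xy}/d_x=\sum_y\pi_y\gamma_{yx}/d_y$ shows that $\bar\pi$ is stationary. ∎

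**Lemma 10.** *Let $p$ be a probability vector, and put $z_x:=p_x/d_x$. Then $p$ is stationary for some member of $\mathcal Q_r$ if and only if*
$$
\Delta_x:=\sum_yz_yn_{yx}-z_xn_x\le rz_x\qquad\text{for all }x\in\mathcal X.
$$

*Proof.* Stationarity for $Q[n+\alpha]$ means that
$$
\Delta_x=z_x\sum_y\alpha_{xy}-\sum_yz_y\alpha_{yx}\qquad\text{for all }x. \tag{9}
$$
This gives necessity. Conversely, the $\Delta_x$ sum to zero, so their positive and negative parts have a common total $K$. Put $\alpha_{xy}:=\Delta_x(-\Delta_y)_+/(Kz_x)$ if $\Delta_x>0$, and $\alpha_{xy}:=0$ otherwise. This is well defined, because $0<\Delta_x\le rz_x$ forces $Kz_x>0$. Then $\alpha\in C_r$, and (9) holds. ∎

*Proof of Theorem 3.* By Lemma 10, the stationary distributions of $\mathcal Q_r$ form a closed convex set. By separation, $\mathcal Q_r$ encloses (L) exactly when this set contains $\bar\pi$ for every $\alpha\in C_s$. Taking $p=\bar\pi$ in Lemma 10, we therefore have
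$$
c_{\rm L}=\Bigl(\max_x\sup_{\alpha\in C_s}\Delta_x/z_x-s\Bigr)_+ .
$$
Lemma 9 gives
$$
\frac{\Delta_x}{z_x}=\sum_y(\alpha_{xy}-\bar\epsilon_{xy})+\sum_y\frac{z_y}{z_x}(\bar\epsilon_{yx}-\alpha_{yx}).
$$

Fix a path for which (1) holds. By Chebyshev's inequality, $Q[\gamma]\to Q^\circ$ in posterior probability, uniformly in $\alpha$. The functions $\pi$ and $\epsilon$ are bounded and are continuous at $Q^\circ$. Hence $\bar\epsilon\to\epsilon(Q^\circ)$ and $Tz_x\to1$, uniformly in $\alpha$.

The maximum of $\sum_y(\alpha_{xy}-\alpha_{yx})$ over $C_s$ is $s$. It follows that
$$
\sup_{\alpha\in C_s}\Delta_x/z_x-s\ \to\ \sum_{y\neq x}\bigl(\epsilon_{yx}(Q^\circ)-\epsilon_{xy}(Q^\circ)\bigr).
$$
These limits sum to zero over $x$, so their maximum is non-negative. This proves the formula.

By (8), each $\epsilon_{yx}$ is at most one, so the limit is at most $k-1$. For sharpness, fix a state $o$, let $q^\circ_{oy}=\delta$ and $q^\circ_{yo}=1$ for all $y\ne o$, and allow no other transitions. Then (8) gives $\epsilon_{yo}=1-\pi^\circ_y$ and $\sum_y\epsilon_{oy}=1-\pi^\circ_o$. The sum at $x=o$ is $k-1-2(1-\pi^\circ_o)$, which tends to $k-1$ as $\delta\downarrow0$. ∎

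*Proof of Theorem 4.* Fix $x\in\mathcal X$ and $c\geq0$. Let $W$ have entries $W_{yx}=1$ for $y\ne x$ and zeros elsewhere, and put $Q^*:=Q[n+(s+c)W]$.

For small $t$, the vector $v_t:=e^{Q^*t}\mathbb I_x$ is largest at $x$. So $Q^*$ attains the maximum over $\mathcal Q_{s+c}$ in every row of (2). By uniqueness, the upper bound on $P(X_t=x\mid X_0=x)$ is $e^{Q^*t}(x,x)$ for small $t$.

Take $\alpha:=sW$. Then $q_{xx}$ has posterior mean $q^*_{xx}$ and variance $n_x/d_x^2$. Moreover, $Q^2(x,x)=q_{xx}^2+\sum_{y\ne x}q_{xy}q_{yx}$, and distinct rows are independent. Therefore
$$
\mathbb E_\alpha e^{Qt}(x,x)-e^{Q^*t}(x,x)=\frac{t^2}{2d_x}\Bigl(\frac{n_x}{d_x}-c\sum_y\frac{n_{xy}}{d_y}\Bigr)+O(t^3).
$$
The remainder can be averaged because it is at most $t^3\lVert Q\rVert_\infty^3/6$ for each rate matrix $Q$, and Gamma variables have finite third moments. Enclosure requires the bracket to be non-positive, which gives the first inequality. The second follows by choosing $x$ with the smallest duration.

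Now let $\mathcal X=\{0,1\}$ and $c:=\max\{d_0/d_1,d_1/d_0\}$, and fix any $\alpha\in C_s$. Every $f$ is an affine function of $\mathbb I_1$. By symmetry, it therefore suffices to enclose the posterior mean $\bar p_t$ of $p_t:=e^{Qt}(0,1)$.

Write $a:=q_{01}$ and $b:=q_{10}$, with posterior means $\bar a$ and $\bar b$. Then $p_t=a\phi(a+b)$, where $\phi(z):=(1-e^{-zt})/z$. The function $\phi$ is non-increasing, while $z\phi(z)$ is non-decreasing and at most one. Hence $0\le-\phi'(z)\le\phi(z)/z\le z^{-2}$, and so
$$
0\le a\,\partial_ap_t\le p_t,\qquad 0\le-b\,\partial_bp_t\le\frac b{a+b}\le1-p_t .
$$
Averaging $\dot p_t=a(1-p_t)-bp_t$ and applying (4) gives
$$
\dot{\bar p}_t=\bar a(1-\bar p_t)-\bar b\,\bar p_t-\frac{\mathbb E_\alpha[a\,\partial_ap_t]}{d_0}-\frac{\mathbb E_\alpha[b\,\partial_bp_t]}{d_1}.
$$
It follows that
$$
\bar a(1-\bar p_t)-(\bar b+1/d_0)\bar p_t\ \le\ \dot{\bar p}_t\ \le\ (\bar a+1/d_1)(1-\bar p_t)-\bar b\,\bar p_t .
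$$
Integrating these linear differential inequalities from $\bar p_0=0$ shows that $\bar p_t$ lies between the values of $p_t$ for the rate pairs $(\bar a,\bar b+1/d_0)$ and $(\bar a+1/d_1,\bar b)$. Both pairs define members of $\mathcal Q_{s+c}$. ∎

*Proof of Theorem 5.* Part (i) follows from Lemma 9.

(ii) Take a path that starts and ends in $o$ and makes $m$ excursions $o\to y\to o$ to each $y\ne o$. Choose its holding times so that $d_o=1$ and $d_y=\delta$ for $y\neq o$.

Every member of $\mathcal Q_{r,\theta}$ is irreducible, because $\theta<m$. Its rates satisfy $q_{yo}\ge(m-\theta)/\delta$ and $\sum_{y\ne o}q_{oy}\le(k-1)m+r$. Balance at $o$ therefore gives
$$
\frac{1-\pi_o}{\delta}\le\frac{(k-1)m+r}{m-\theta}. \tag{10}
$$
Under the posterior with $\alpha=0$, we instead have $(1-\pi_o)/\delta=S/(1+\delta S)$, where $S:=\sum_{y\ne o}\gamma_{oy}/\gamma_{yo}$. By monotone convergence, the expectation of this ratio tends, as $\delta\downarrow0$, to
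$$
\mathbb ES=\frac{(k-1)m}{m-1},
$$
which is infinite for $m=1$. By the hypothesis, this exceeds the right-hand side of (10). Enclosure thus fails for small $\delta$.

(iii) Take a path with $n_{01}=n_{10}=m>\theta$ and $d_0=1$. Let $Q^*$ have rates $q^*_{01}=m-\theta$ and $q^*_{10}=(m+r)/d_1$. The vector $e^{Q^*t}\mathbb I_0$ is largest at state $0$ for all $t$, so it solves (2) for $\mathcal Q_{r,\theta}$. The upper bound on $P(X_t=0\mid X_0=0)$ therefore tends to $e^{-(m-\theta)t}$ as $d_1\to\infty$.

For $\alpha=0$, the posterior prediction is at least the probability of no jump, which is $\mathbb E\,e^{-\gamma_{01}t}=(1+t)^{-m}$. Choose $t$ so that $(1+t)^{-m}>e^{-(m-\theta)t}$. Enclosure then fails for all sufficiently large $d_1$. ∎
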